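\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Sidak}{\v{S}id\'ak}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PF}{\Pr\nolimits_{\cF}}
\newcommand{\EF}{\E_{\cF}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSeq}{\cR_{\mathrm{SeqSid}}}
\newcommand{\RRec}{\cR_{\mathrm{RecSid}}}
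\newcommand{\RUnb}{\cR_{\mathrm{UnbSid}}}
\newcommand{\Pow}{\mathrm{Power}}

\title{Uniformly Improving \Sidak-Based Adaptive Filtering by Recycling Its
Unused Error Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial conjunction tests are used to decide which of many signals are present
in at least $u$ out of $n$ studies. Tran (2026, arXiv:2610.29266) showed that a
sequential \Sidak\ version of the AdaFilter procedure controls the family-wise
error rate (FWER) under independence and dominates the Bonferroni versions. We
construct a procedure that in turn dominates Tran's for every data set, with the
same finite-sample guarantee under the same assumptions. The \Sidak\ procedure
may stop with a small part of its error budget unused. We spend that part on a
confidence bound for the number of true nulls passing the filter, which can raise
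the rejection threshold by a power of the number of features. When nothing is
left unused, we prove that no dominating procedure can reject more, ties apart.
In a sparse normal mixture where the \Sidak\ procedure has limiting power zero,
our procedure has an explicit positive limiting power, and this is the largest
attainable by any dominating procedure. If the base tests are known to be
unbiased, a second dominating procedure is valid and has limiting power one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finding carries more weight when it appears in several independent studies than
when it appears in one. In high-throughput experiments, thousands of findings are
examined for replication at once, and the resulting claims need a simultaneous
error guarantee; \citet{BH2023} review the subject.

Consider $m>1$ features, each examined in $n>1$ studies, and write
$[\ell]=\{1,\dots,\ell\}$. Feature $i$ has a \emph{base} null hypothesis $H_{ij}$
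and a $p$-value $P_{ij}$ in study $j$. The $p$-value is \emph{valid} if
$\Pr(P_{ij}\le t)\le t$ for all $t\in[0,1]$ whenever $H_{ij}$ is true. Given
$u\in\{2,\dots,n\}$, the partial conjunction (PC) null of \citet{BH2008} is
\[
  H_i^{u/n}:\ \text{at most $u-1$ of $H_{i1},\dots,H_{in}$ are false}.
\]
Let $\cH_0\subseteq[m]$ index the true PC nulls. A rejection set
$\cR\subseteq[m]$ controls the family-wise error rate (FWER) at level
$\alpha\in(0,1)$ if $\Pr(\cR\cap\cH_0\ne\varnothing)\le\alpha$.

The AdaFilter framework of \citet{Wang2022} charges a multiplicity penalty only
for features that already look promising in $u-1$ studies. \citet{Tran2026}
replaced its Bonferroni corrections by \Sidak\ corrections. The best of the
resulting procedures, AdaFilter-SeqSid, controls the FWER under independence and
contains all rejections of the Bonferroni versions. To our knowledge, no uniform
improvement of it has been given. The gain from a \Sidak\ correction is limited,
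however. For any number of tests, its cut-off is at most $-\log(1-\alpha)/\alpha$
times the Bonferroni cut-off, and this factor is $1.026$ at $\alpha=0.05$.

A much larger loss can arise because false PC nulls also pass the filter, where
they are counted as possible errors. The classical remedy is to estimate the
number of true nulls from the large $p$-values \citep{SS1982,Storey2002}. It was
developed for the FWER by \citet{FG2009} and \citet{Guo2009}, and for replication
in two studies by \citet{BH2018}. \citet{YuGuo2026} apply it after screening,
provided that the null $p$-values stay valid given the screening statistics, which
is not the case for AdaFilter. The closest proposal is that of \citet{Tran2025},
who inserted a null proportion estimate into AdaFilter and proved asymptotic
control of a generalised FWER that tolerates a number of errors proportional to
$m$.

These results do not give a level-$\alpha$ procedure containing AdaFilter-SeqSid.
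Nor does the device of \citet{BB1994}, in which the error probability of a
confidence bound is subtracted from $\alpha$, because lowering the level loses
rejections on some data sets. For the false discovery rate, uniform improvements
of standard procedures were recently obtained by \citet{Goeman2026} and
\citet{Ramdas2026}, the latter by reusing the slack in the original error bound.
Our approach has the same spirit. The difficulty is that AdaFilter-SeqSid has FWER
exactly $\alpha$ under some distributions, so that no fixed amount of slack is
available. The slack that we use is random, and it depends on the data with which
it is spent.

Our contributions are the following.
\begin{itemize}
\item We give a finite-sample upper confidence bound for the number of true PC
nulls that pass the filter (Theorem~\ref{thm:bound}).

\item We use it to define AdaFilter-RecSid, which controls the FWER under the
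assumptions of \citet[Theorem~4.3]{Tran2026} and contains AdaFilter-SeqSid for
every data set (Theorem~\ref{thm:main}). It adds rejections only when
AdaFilter-SeqSid leaves some budget unused, and we show that every dominating
procedure has this limitation (Theorem~\ref{thm:barrier}). The limitation
disappears if the base tests are unbiased (Theorem~\ref{thm:unbiased}).

\item We compute limiting powers in a sparse normal mixture. There
AdaFilter-SeqSid is asymptotically powerless, and AdaFilter-RecSid is
asymptotically optimal among all procedures that dominate it
(Theorem~\ref{thm:power}).
\end{itemize}

Section~\ref{sec:ada} recalls AdaFilter-SeqSid. Section~\ref{sec:bound} presents
the confidence bound and Section~\ref{sec:rec} the new procedures.
Section~\ref{sec:power} compares their power, and Section~\ref{sec:disc} discusses
what remains open. The proofs are in the appendices.

\section{The AdaFilter Framework}\label{sec:ada}

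\Sidak\ corrections are linear on a logarithmic scale, so we work on that scale.
Put
\[
  k=n-u+1,\qquad \lambda=-\log(1-\alpha),\qquad
  L_{ij}=-k\log(1-P_{ij})\in[0,\infty].
\]
Validity gives $\Pr(L_{ij}\ge\tau)\ge e^{-\tau/k}$ for $\tau\ge0$ when $H_{ij}$ is
true. With $L_{i(1)}\le\dots\le L_{i(n)}$ denoting the ordered values for feature
$i$, let
\[
  X_i=L_{i(u)},\qquad Y_i=L_{i(u-1)}.
\]
Then $1-e^{-X_i}$ and $1-e^{-Y_i}$ are the \Sidak\ PC $p$-value and filtering
statistic of \citet{Tran2026}. For $\cR\subseteq[m]$, define
\[
  N_{\cR}(\tau)=\sum_{i\notin\cR}\ind{Y_i<\tau},\qquad
  T(\cR)=\sup\{\tau\in[0,\lambda]:\tau N_{\cR}(\tau)\le\lambda\}.
\]
For $t=1-e^{-\tau}$, the inequality $\tau N\le\lambda$ is the same as
$1-(1-t)^N\le\alpha$. Definition~4.2 of \citet{Tran2026} therefore takes the
following form.

\begin{definition}[AdaFilter-SeqSid]
Start from $\cR^{(0)}=\varnothing$ and iterate
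\[
  \cR^{(h+1)}=\cR^{(h)}\cup\{i:X_i<T(\cR^{(h)})\}
\]
until the set stops growing. The final set is $\RSeq$, and the final threshold is
$\hat\tau=T(\RSeq)$.
\end{definition}

The first iterate is the single-step procedure AdaFilter-Sid. Theorem~4.3 of
\citet{Tran2026} states that, for mutually independent valid base $p$-values, both
procedures control the FWER at level $\alpha$ and contain their Bonferroni
counterparts.

Since $T$ is nondecreasing in $\cR$, we have $\RSeq=\{i:X_i<\hat\tau\}$. The
number of features that pass the final filter but are not rejected is thus
$M(\hat\tau)$, where
\[
  M(\tau)=\sum_{i\in[m]}\ind{Y_i<\tau\le X_i}.
\]
Each of them is charged $\hat\tau$ out of a total budget $\lambda$. We call
\[
  \delta=\lambda-\hat\tau M(\hat\tau)\ \ge0
\]
the \emph{unused budget}. The map $\tau\mapsto\tau N_{\RSeq}(\tau)$ is linear
between the filtering statistics and jumps at them. If it reaches $\lambda$ along
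a linear piece, then $\delta=0$. If it jumps over $\lambda$, then $\delta>0$.

\section{A Confidence Bound for the Number of True PC Nulls Passing the Filter}
\label{sec:bound}

The count for which a correction is really needed is
\[
  N_0(\tau)=\sum_{i\in\cH_0}\ind{Y_i<\tau}.
\]
We estimate it from the features with large $X_i$. Fix in advance a constant
$b\in(0,\log2)$, for instance $b=0.05$, and let
\[
  \cG=\{\lambda/K:K\in[m]\}\cap(0,b].
\]
It is not enough to count the features with $Y_i<\tau$ and $X_i\ge b$. A true PC
null may pass the filter because one of its null $p$-values happens to be small,
and then $X_i$ may be small as well. We account for this by also giving a weight to
features that fail the filter.

\begin{definition}[Filtered null count bound]
For $\tau\in\cG$, let $C_i(\tau)=\sum_{j\in[n]}\ind{L_{ij}<\tau}$ and
\[
  v_\tau(a)=
  \begin{cases}
    1/2, & a=u-1,\\
    \Pr\{\mathrm{Bin}(k,1-e^{-\tau/k})\ge u-1-a\}, & 0\le a\le u-2.
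  \end{cases}
\]
Set $w_i(\tau)=-\log_2\{1-e^bv_\tau(C_i(\tau))\}$ if $X_i\ge b$, and $w_i(\tau)=0$
otherwise. For $\eps\in(0,1)$, define
\[
  U_\eps(\tau)=\sum_{i\in[m]}w_i(\tau)+\log_2(m/\eps).
\]
\end{definition}

The weights are finite and nonnegative. Indeed, $X_i\ge b$ forces
$C_i(\tau)\le u-1$, and $v_\tau(a)\le1-e^{-\tau}<1/2$ for $a\le u-2$. When
$b=0.05$, a feature with $Y_i<\tau$ and $X_i\ge b$ has weight about $1.08$.

\begin{theorem}[Coverage of the bound]\label{thm:bound}
Suppose that the base $p$-values are mutually independent and valid, and let
$\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item With probability at least $1-\eps$, $N_0(\tau)\le U_\eps(\tau)$ for all
$\tau\in\cG$.
\item Let $\cB_\eps=\{N_0(\tau)>U_\eps(\tau)+1\text{ for some }\tau\in\cG\}$. If
$W=\bigcup_{i\in[m]}W_i$, where each event $W_i$ is determined by the $p$-values
of feature $i$, then
\[
  \Pr(\cB_\eps\cap W)\le2\eps\Pr(W).
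\]
\end{enumerate}
\end{theorem}

By part (ii), the bound remains reliable conditionally on $W$, however unlikely
$W$ is. We need this because the event $\{\delta>0\}$ may itself be unlikely.

\section{A Recycled \Sidak\ Correction for FWER Control Under the AdaFilter
Framework}\label{sec:rec}

For $\eps\in(0,1)$, define a second threshold and an enlarged rejection set by
\[
  \tilde\tau_\eps=\max\{\tau\in\cG:\tau(U_\eps(\tau)+2)\le\lambda\},\qquad
  \cR_\eps=\{i:X_i<\max(\hat\tau,\tilde\tau_\eps)\}.
\]
We set $\tilde\tau_\eps=0$ if no $\tau$ qualifies, and also if $\eps=0$. Write
\[
  \eta=\frac{\lambda}{k(m+1)}.
\]

\begin{definition}[AdaFilter-RecSid]
Run AdaFilter-SeqSid at level $\alpha$ and compute its unused budget $\delta$.
AdaFilter-RecSid outputs $\RRec=\cR_{\hat\eps}$, where
\[
  \hat\eps=\tfrac18(1-\alpha)\min(\delta,\eta).
\]
\end{definition}

The level $\hat\eps$ enters the bound only through its logarithm, so a very small
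unused budget can pay for a large increase in the threshold. Our main result is
that this increase is legitimate.

\begin{theorem}[FWER control and uniform dominance of AdaFilter-RecSid]
\label{thm:main}
Suppose that the base $p$-values are mutually independent and valid. For every
$\alpha\in(0,1)$, AdaFilter-RecSid controls the FWER at level $\alpha$. Moreover,
$\RSeq\subseteq\RRec$ for every realisation of the data.
\end{theorem}

All six AdaFilter variants compared by \citet{Tran2026} are contained in $\RSeq$,
so their FWER guarantees follow from Theorem~\ref{thm:main}.
Section~\ref{sec:power} shows that the new inclusion can be far from an equality.

It may seem wasteful that AdaFilter-RecSid adds nothing when $\delta=0$. This
cannot be avoided. Call a measurable map $\cR$ from $[0,1]^{m\times n}$ to subsets
of $[m]$ a \emph{dominating procedure} if it has both properties in
Theorem~\ref{thm:main}. That is, it always contains $\RSeq$, and its FWER is at
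most $\alpha$ for every pattern of true base hypotheses and all mutually
independent valid base $p$-values.

\begin{theorem}[No improvement without unused budget]\label{thm:barrier}
Let $p\in[0,1]^{m\times n}$ be a data set for which $\delta=0$ and no $X_i$ equals
$\hat\tau$. Then $\cR(p)=\RSeq(p)$ for every dominating procedure $\cR$.
\end{theorem}

The proof uses distributions under which some base $p$-values can never be small.
In many applications such distributions are excluded, because the base tests are
unbiased:
\begin{equation}\label{unbiased}
  \Pr(P_{ij}\le t)\ge t\qquad\text{for all $t\in[0,1]$ and all $(i,j)$}.
\end{equation}
Two-sided $z$- and $t$-tests of a normal mean satisfy \eqref{unbiased}. Under this
condition, a single feature with a large filtering statistic is enough to permit
the second threshold.

\begin{definition}[AdaFilter-UnbSid]
Let $\eps_*=\tfrac12(1-\alpha)\eta(1-e^{-\eta})^{u-1}$. AdaFilter-UnbSid outputs
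$\RUnb=\cR_{\eps_*}$ if $\max_iY_i\ge\lambda$, and $\RUnb=\RSeq$ otherwise.
\end{definition}

\begin{theorem}[FWER control and uniform dominance for unbiased base tests]
\label{thm:unbiased}
Suppose that the base $p$-values are mutually independent, valid and satisfy
\eqref{unbiased}. For every $\alpha\in(0,1)$, AdaFilter-UnbSid controls the FWER
at level $\alpha$. Moreover, $\RSeq\subseteq\RUnb$ for every realisation of the
data.
\end{theorem}

\section{Power Comparisons}\label{sec:power}

We compare the procedures analytically, first in a normal mixture and then in a
calibrated finite-sample example.

\subsection{Setting 1: a sparse normal mixture}

We use a calibration of the kind studied by \citet{DJ2004}. Fix $n$, $u$,
$\alpha$, $b$, $\beta\in(0,1)$ and $r>0$, and let $m\to\infty$. Each feature is
independently a \emph{signal} with probability $m^{\beta-1}$. Given these labels,
the statistics $Z_{ij}$ are independent and normal with unit variance. Their mean
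is $\mu=\sqrt{2r\log m}$ in all studies for a signal, and zero in all studies
otherwise. The base $p$-values are $P_{ij}=2\Phi(-|Z_{ij}|)$, where $\Phi$ is the
standard normal distribution function. As the expected number of signals is
$m^\beta$, we define
\[
  \Pow(\cR)=m^{-\beta}\,\E\,|\{i\in\cR:\text{$i$ is a signal}\}|.
\]

\begin{theorem}[Limiting power and optimality]\label{thm:power}
Suppose that $\max\{1/u,\ \beta/(k+1)\}<r<\beta$. Let $\rho_*\in(r,\beta)$ be the
solution of
\[
  \rho_*+(u-1)(\sqrt{\rho_*}-\sqrt r)^2=\beta,
\]
and put $\gamma=(u-1)(1-\sqrt{r/\rho_*})>0$. Then:
\begin{enumerate}[(i)]
\item $\Pow(\RSeq)\to0$;
\item $\Pow(\RRec)\to\gamma/(1+\gamma)$;
\item $\limsup\Pow(\cR)\le\gamma/(1+\gamma)$ for every sequence of dominating
procedures;
\item $\Pow(\RUnb)\to1$.
\end{enumerate}
\end{theorem}

The constant $\gamma/(1+\gamma)$ is the limit of $\Pr(\delta>0)$. On that event,
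up to an exception of vanishing probability, AdaFilter-RecSid multiplies the
threshold by a positive power of $m$ and finds nearly all signals. For example, if
$u=n=5$, $\beta=0.9$ and $r=0.5$, then $\gamma\approx0.79$, and the limits in (i),
(ii) and (iv) are $0$, about $0.44$, and $1$. Parts (iii) and (iv) are compatible
because the guarantee for AdaFilter-UnbSid requires \eqref{unbiased}.

\subsection{Setting 2: a calibrated example}

Suppose that
\[
  K_0:=\left\lceil\max\left\{\frac\lambda b,\
  2+\log_2\frac{8m}{(1-\alpha)\eta}\right\}\right\rceil<m.
\]
This holds for all large $m$. For $\alpha=b=0.05$ and $u=n$, it already holds at
$m=20$. Consider the nonempty open set of data on which, for every $i$,
\[
  \frac\lambda m<Y_i<\frac{\lambda-\eta}{m-1}<X_i<\frac{\lambda}{K_0}.
\]
Here $T(\varnothing)=\max_iY_i$, so AdaFilter-SeqSid rejects nothing, and
$\delta\ge\lambda-(m-1)\max_iY_i>\eta$. Every $X_i$ is below $b$, so all weights
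vanish and $\tilde\tau_{\hat\eps}\ge\lambda/K_0$. AdaFilter-RecSid therefore
rejects all $m$ hypotheses. In particular, AdaFilter-SeqSid is inadmissible with
respect to inclusion of rejection sets whenever $K_0<m$.

\section{Discussion}\label{sec:disc}

AdaFilter-SeqSid can be uniformly improved without changing its level or its
assumptions. Its unused budget decides where such an improvement can act, and
AdaFilter-RecSid attains the resulting power limit in the mixture of
Theorem~\ref{thm:power}. For unbiased base tests, AdaFilter-UnbSid removes the
dependence on the unused budget.

The results have limits. We do not prove that either new procedure is admissible
for finite $m$, and we have not run a simulation study. The second threshold also
carries the additive term $2+\log_2(m/\hat\eps)$, which is about $40$ for
$m=45{,}000$, $u=n$, $\alpha=0.05$ and $\delta\ge\eta$. Gains should therefore be
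expected only when the filter retains more unrejected signals than this. Finally,
our proofs use independence across features, and it is open whether a similar
recycling step is available under dependence.

\appendix
\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[The sequential threshold]\label{lem:fixed}
The supremum defining $T(\cR)$ is attained and lies in $[\lambda/m,\lambda]$.
Moreover:
\begin{enumerate}[(i)]
\item if $\{i:X_i<T(\cR)\}\subseteq\cR$, then $\RSeq\subseteq\cR$ and
$\hat\tau\le T(\cR)$;
\item if $\tau\in(0,\lambda]$ and $\tau M(\tau)\ge\lambda$, then
$\hat\tau\le\tau$;
\item if $\hat\tau<\lambda$, then
$|\{i:Y_i\le\hat\tau\le X_i\}|\ge\lambda/\hat\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\tau\mapsto\tau N_{\cR}(\tau)$ is nondecreasing, left-continuous and at
most $\tau m$, which gives the first assertion. For (i), monotonicity of $T$ and
induction give $\cR^{(h)}\subseteq\cR$ for all $h$. For (ii), take
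$\cR=\{i:X_i<\tau\}$. Then $N_{\cR}(\tau)=M(\tau)$, so $T(\cR)\le\tau$ and (i)
applies. For (iii), let $\tau\downarrow\hat\tau$ in
$\tau N_{\RSeq}(\tau)>\lambda$.
\end{proof}

For the rest of this appendix, the base $p$-values are mutually independent and
valid. For each $i\in\cH_0$, choose a set $J_i$ of $k$ studies in which $H_{ij}$ is
true. We call the values $L_{ij}$ with $i\in\cH_0$ and $j\in J_i$
\emph{designated}. Let $\cF$ be the $\sigma$-algebra generated by all other
$L_{ij}$, and write $\PF$ and $\EF$ for probability and expectation given $\cF$.
Conditionally on $\cF$, the designated values remain independent, with unchanged
distributions. For $i\in\cH_0$, put
\[
  x_i=\max_{j\notin J_i}L_{ij}.
\]
This is a maximum of $u-1$ values, so $Y_i\le x_i$.

The next lemma refines the conditional validity property of \citet{Wang2022}. The
improved exponent is implicit in the proof of Lemma~A.3 of \citet{Tran2026}; we
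give a short direct argument.

\begin{lemma}[Refined conditional validity]\label{lem:valid}
For $i\in\cH_0$ and $\tau>0$,
\[
  \PF(Y_i<\tau\le X_i)\ge
  \exp\Big(-\tau+\frac\tau k\ind{x_i\ge\tau}\Big)\PF(Y_i<\tau).
\]
\end{lemma}

\begin{proof}
If $x_i<\tau$, then $Y_i<\tau$ always holds. In this case $X_i\ge\tau$ when all
$k$ designated values are at least $\tau$, which has probability at least
$e^{-\tau}$.

If $x_i\ge\tau$, the number $a$ of undesignated values below $\tau$ is at most
$u-2$. Inspect the designated values in a fixed order, and stop once $u-1-a\ge1$
of them have been found below $\tau$. Stopping occurs exactly when $Y_i<\tau$. At
that moment at most $k-1$ values are uninspected. With conditional probability at
least $e^{-\tau(k-1)/k}$, none of them is below $\tau$, and then $X_i\ge\tau$.
\end{proof}

Define the \emph{reference data} by replacing every designated value by $\infty$.
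For $i\in\cH_0$, this turns $(Y_i,X_i)$ into $(x_i,\infty)$. Let $N^\circ_{\cR}$
and $T^\circ$ be the count and threshold functions of the reference data. Let
$\cR^\circ$ and $\tau^\circ$ be the corresponding output and final threshold of
AdaFilter-SeqSid, and put
\[
  \cS=\{i\in\cH_0:x_i<\tau^\circ\},\qquad s=|\cS|.
\]
All these objects are $\cF$-measurable. Since $\cR^\circ\cap\cH_0=\varnothing$,
\begin{equation}\label{reference}
  \tau^\circ s\le\tau^\circ N^\circ_{\cR^\circ}(\tau^\circ)\le\lambda.
\end{equation}
We compare both of our thresholds with the unobservable threshold
\[
  \sigma=\max\big\{\tau\in[0,\lambda]:
  \tau\big(N_0(\tau)+\ind{\tau>\tau^\circ}\big)\le\lambda\big\}.
\]
The maximum exists by left-continuity, and $\sigma\ge\lambda/(m+1)=k\eta$. Finally,
let
\begin{gather*}
  \cA=\{i\in\cH_0:Y_i<\sigma\},\qquad
  \cE=\{X_i\ge\sigma\text{ for all }i\in\cH_0\},\\
  \Delta=(\lambda-\sigma|\cA|)+\frac\sigma k\,|\{i\in\cA:x_i\ge\sigma\}|.
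\end{gather*}
Both terms of $\Delta$ are nonnegative.

\begin{lemma}[Reduction to $\cE$]\label{lem:reduce}
On $\cE$, we have $\RSeq\cap\cH_0=\varnothing$. On $\cE\setminus\cB_\eps$, we have
$\cR_\eps\cap\cH_0=\varnothing$.
\end{lemma}

\begin{proof}
We argue by induction, as in the sequential rejection principle of \citet{GS2010}.
Suppose that $\cE$ holds and $\cR^{(h)}\subseteq\cR^\circ$, and let
$\tau=T(\cR^{(h)})$. As $N_{\cR^{(h)}}\ge N^\circ_{\cR^\circ}$, we have
$\tau\le\tau^\circ$. As $\cR^{(h)}$ contains no true null,
$\tau N_0(\tau)\le\lambda$. Hence $\tau\le\sigma$. Any $i$ with $X_i<\tau$ thus
lies outside $\cH_0$ and has $X_i<\tau^\circ$, so it belongs to $\cR^\circ$. It
follows that $\RSeq\subseteq\cR^\circ$, which proves the first claim.

Outside $\cB_\eps$, the threshold $\tau=\tilde\tau_\eps$ satisfies
$\tau(N_0(\tau)+1)\le\lambda$. Hence $\tilde\tau_\eps\le\sigma$, which proves the
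second claim.
\end{proof}

The proof of the next lemma partitions according to the set that passes the
filter, following Lemma~A.4 and the proof of Theorem~4.3 in \citet{Tran2026}. The
difference is that we retain the slack $\Delta$.

\begin{lemma}[Error bound with slack]\label{lem:slack}
$\PF(\cE^c)\le\alpha-(1-\alpha)\EF\Delta$.
\end{lemma}

\begin{proof}
For a fixed $A\subseteq\cH_0$, let $\sigma_A$ be the value of $\sigma$ obtained by
setting $Y_i=0$ for all $i\in A$, with $\tau^\circ$ held fixed. Given $\cF$, it
depends only on the features outside $A$. The nondecreasing functions that define
$\sigma$ and $\sigma_A$ agree at every $\tau$ exceeding all $Y_i$, $i\in A$. So if
either threshold exceeds all these $Y_i$, the two thresholds coincide. Therefore
\[
  \{\cA=A\}=\{Y_i<\sigma_A\text{ for }i\in A\}\cap O_A,\qquad
  O_A=\{Y_l\ge\sigma_A\text{ for }l\in\cH_0\setminus A\},
\]
and $\sigma=\sigma_A$ on this event. Since $X_l\ge Y_l$, we also have
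\[
  \cE\cap\{\cA=A\}=\{Y_i<\sigma_A\le X_i\text{ for }i\in A\}\cap O_A.
\]
Condition further on the features outside $A$, which fixes $\sigma_A$ and $O_A$,
and apply Lemma~\ref{lem:valid} to each of the independent features in $A$. This
gives
\[
  \PF(\cE,\ \cA=A)\ge\EF\big[e^{-\lambda+\Delta}\ind{\cA=A}\big].
\]
Summing over $A$ yields
$\PF(\cE)\ge(1-\alpha)\EF e^\Delta\ge(1-\alpha)(1+\EF\Delta)$.
\end{proof}

\begin{lemma}[Configurations with little slack]\label{lem:small}
If $\Delta<\eta$, then $\sigma\le\tau^\circ$, $\cA=\cS$, $x_i<\sigma$ for all
$i\in\cS$, and $\Delta=\lambda-\sigma s$. In particular,
$\Delta\ge\min(\eta,\lambda-\tau^\circ s)$ always holds.
\end{lemma}

\begin{proof}
If $\sigma>\tau^\circ$, then $\sigma(|\cA|+1)\le\lambda$ and
$\Delta\ge\sigma\ge\eta$. If some $i\in\cA$ has $x_i\ge\sigma$, then
$\Delta\ge\sigma/k\ge\eta$. So $\Delta<\eta$ implies $x_i<\sigma\le\tau^\circ$ for
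all $i\in\cA$, and hence $\cA\subseteq\cS$. A proper inclusion would give
$\Delta\ge\lambda-\sigma(s-1)\ge\sigma\ge\eta$, by \eqref{reference}.
\end{proof}

The last lemma links the observed quantity $\delta$ to the unobserved slack
$\Delta$, through an event to which Theorem~\ref{thm:bound}(ii) applies.

\begin{lemma}[Unused budget implies slack]\label{lem:link}
Let $0<\zeta\le\eta$. Given $\cF$, there is a union $W$ of events, each determined
by a single feature, such that
\[
  \cE\cap\{\delta\ge\zeta\}\ \subseteq\ W\ \subseteq\ \{\Delta\ge\zeta\}.
\]
\end{lemma}

\begin{proof}
If $\tau^\circ s\le\lambda-\zeta$, then $\Delta\ge\zeta$ always holds by
Lemma~\ref{lem:small}, and we take $W$ to be the whole sample space. Suppose that
$\tau^\circ s>\lambda-\zeta$. Then $s\ge1$, and
\[
  y=\max\Big\{\frac{\lambda-\zeta}s,\ \max_{i\in\cS}x_i\Big\}<\tau^\circ.
\]
Define $W=\bigcup_{l\in\cH_0\setminus\cS}\{Y_l\le y\}$.

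If $\Delta<\zeta$, Lemma~\ref{lem:small} gives $\sigma>y$ and $\cA=\cS$. Hence
$Y_l\ge\sigma>y$ for all $l\in\cH_0\setminus\cS$, and $W$ fails. This proves the
second inclusion.

For the first, suppose that $\cE$ holds and $W$ fails. Then
\[
  z=\min\Big\{\tau^\circ,\ \min_{l\in\cH_0\setminus\cS}Y_l\Big\}>y,
\]
where an empty minimum is $\infty$. We have $N_0(z)=s$, $z\le\tau^\circ$ and
$zs\le\lambda$, so $\sigma\ge z$. For $i\in\cS$ it follows that
$X_i\ge\sigma>x_i$. All designated values of such a feature are therefore at least
$\sigma$, and $Y_i=x_i$. For $l\in\cH_0\setminus\cS$, both $Y_l$ and $x_l$ are at
least $z$. Consequently,
\begin{equation}\label{agree}
  N_{\cR}(\tau)=N^\circ_{\cR}(\tau)\qquad
  \text{for all $\tau\le z$ and all $\cR\subseteq[m]$}.
\end{equation}

We claim that $\hat\tau\ge z$. If $\hat\tau<z$, then \eqref{agree} gives
$T^\circ(\RSeq)=\hat\tau$. Passing to the reference data does not decrease any
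$X_i$, so $\RSeq$ satisfies the hypothesis of Lemma~\ref{lem:fixed}(i) for the
reference data. Hence $\tau^\circ\le\hat\tau<z$, contrary to the definition of $z$.

By Lemma~\ref{lem:reduce}, no member of $\cS$ is in $\RSeq$. Thus
$M(\hat\tau)\ge s$, and $\delta\le\lambda-zs<\lambda-ys\le\zeta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}[Proof of (i)]
Fix $i\in\cH_0$ and $\tau\in\cG$, and let $V_i=2^{\ind{Y_i<\tau}-w_i(\tau)}$. We
first show that $\EF V_i\le1$. Let $a\le u-1$ be the number of undesignated values
of feature $i$ below $\tau$. Let $\Omega$ be the event that all its designated
values are at least $b$, so that $\PF(\Omega)\ge e^{-b}$. On $\Omega$ we have
$X_i\ge b$ and $C_i(\tau)=a$, and hence $2^{-w_i(\tau)}=1-e^bv_\tau(a)$.

If $a=u-1$, then
\[
  \EF V_i=2\,\EF2^{-w_i(\tau)}\le2\{1-\PF(\Omega)e^b/2\}\le1.
\]
If $a\le u-2$, then $Y_i\ge\tau$ on $\Omega$, while $V_i\le1+\ind{Y_i<\tau}$
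outside $\Omega$. The event $Y_i<\tau$ requires at least $u-1-a$ designated values
below $\tau$, so its probability is at most $v_\tau(a)$. Therefore
\[
  \EF V_i\le1-\PF(\Omega)e^bv_\tau(a)+v_\tau(a)\le1.
\]

For $I\subseteq\cH_0$, let $D_I$ be the event that
\[
  \sum_{i\in I}\big(\ind{Y_i<\tau}-w_i(\tau)\big)>\log_2(m/\eps)
  \quad\text{for some }\tau\in\cG.
\]
Independence, Markov's inequality for $\prod_{i\in I}V_i$, and $|\cG|\le m$ give
$\PF(D_I)\le\eps$. Hence $\Pr(D_I)\le\eps$. As all weights are nonnegative, the
choice $I=\cH_0$ proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Deleting one feature lowers $N_0(\tau)$ by at most one. Hence
$\cB_\eps\subseteq D_{\cH_0\setminus\{l\}}$ for every $l\in[m]$, and the latter
event is independent of $W_l$. With $q=\sum_l\Pr(W_l)$, we obtain
$\Pr(\cB_\eps\cap W)\le\eps\min(1,q)$. The events $W_l$ are independent, so
$\Pr(W)\ge1-e^{-q}\ge\min(1,q)/2$. This proves (ii). The same argument applies with
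$\PF$ in place of $\Pr$, and the events $W_l$ may then depend on $\cF$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The inclusion follows from $\RSeq=\{i:X_i<\hat\tau\}$ and the definition of
$\cR_\eps$.

For $h=0,1,\dots$, put $\zeta_h=2^{-h}\eta$ and $\eps_h=(1-\alpha)\zeta_h/4$. If
$\delta>0$, let $h$ be the least index with $\zeta_h\le\delta$. Then
$\min(\delta,\eta)\le2\zeta_h$, so $\hat\eps\le\eps_h$ and
$\RRec\subseteq\cR_{\eps_h}$. If $\delta=0$, then $\RRec=\RSeq$.
Lemma~\ref{lem:reduce} now gives
\[
  \{\RRec\cap\cH_0\ne\varnothing\}\subseteq
  \cE^c\cup\bigcup_{h\ge0}\big(\cE\cap\{\delta\ge\zeta_h\}\cap\cB_{\eps_h}\big).
\]
By Lemma~\ref{lem:link} and the conditional form of Theorem~\ref{thm:bound}(ii)
proved in Appendix~\ref{app:bound},
\[
  \PF\big(\cE\cap\{\delta\ge\zeta_h\}\cap\cB_{\eps_h}\big)
  \le2\eps_h\PF(\Delta\ge\zeta_h).
\]
Since $\sum_h\zeta_h\ind{\zeta_h\le\Delta}\le2\Delta$, these bounds sum to at most
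$(1-\alpha)\EF\Delta$. By Lemma~\ref{lem:slack},
\[
  \PF(\RRec\cap\cH_0\ne\varnothing)
  \le\alpha-(1-\alpha)\EF\Delta+(1-\alpha)\EF\Delta=\alpha.
\]
Taking expectations completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}

\begin{proof}
Write $\ell_{ij}$, $y_i$, $R$ and $\tau$ for the values of $L_{ij}$, $Y_i$, $\RSeq$
and $\hat\tau$ at $p$. Let $A=\{i\notin R:y_i<\tau\}$. Since $\delta=0$, we have
$\tau|A|=\lambda$. We construct a distribution under which AdaFilter-SeqSid errs
with probability at least $\alpha$, while $p$ has positive probability.

For $i\notin R$, let $J_i$ index the $k$ largest of $\ell_{i1},\dots,\ell_{in}$,
with ties broken arbitrarily. By assumption, $\ell_{ij}>\tau$ for $j\in J_i$.
Declare $H_{ij}$ true exactly when $i\notin R$ and $j\in J_i$, so that
$\cH_0=[m]\setminus R$. For the false base hypotheses, set $L_{ij}=\ell_{ij}$. For
the true ones, take independent exponential variables $\xi_{ij}$ of mean $k$, and
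set
\[
  L_{ij}=
  \begin{cases}
    \max(\xi_{ij},y_i), & \xi_{ij}<\tau,\\
    \max(\xi_{ij},\ell_{ij}), & \xi_{ij}\ge\tau.
  \end{cases}
\]
The resulting $p$-values are independent, and they are valid because
$L_{ij}\ge\xi_{ij}$. Also $Y_i=y_i$ for every $i$, so the function $T$ is the same
as at $p$.

Let $D$ be the event that $\xi_{ij}<\tau$ for some $i\in A$ and $j\in J_i$. Then
$\Pr(D)=1-e^{-\tau|A|}=\alpha$, and on $D$ some $i\in A$ has $X_i<\tau$. Suppose
that $D$ occurs and that the output $R'$ of AdaFilter-SeqSid contains no true null.
Then $R'\subseteq R$ and $T(R')\le\tau$. Any feature whose statistic $X_i$ at $p$
is below $T(R')$ lies in $R$. It has the same statistic in the random data, and so
lies in $R'$. Lemma~\ref{lem:fixed}(i), applied at $p$, gives $R'=R$. But then the
final threshold is $\tau$ and some $i\in A$ is rejected, a contradiction. Thus
AdaFilter-SeqSid, and with it $\cR$, makes a false rejection on $D$.

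The event that $\tau\le\xi_{ij}\le\ell_{ij}$ for all true $H_{ij}$ has positive
probability and is disjoint from $D$. On it, the data equal $p$. If $\cR(p)$
contained a feature outside $R$, the FWER of $\cR$ would therefore exceed $\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbiased}}

\begin{proof}
The inclusion again follows from the definition. Let $W_l=\{Y_l\ge\lambda\}$,
$W=\bigcup_lW_l$ and $\kappa=(1-e^{-\eta})^{u-1}$. Lemmas~\ref{lem:reduce} and
\ref{lem:slack} and Theorem~\ref{thm:bound}(ii) give
\[
  \Pr(\RUnb\cap\cH_0\ne\varnothing)\le\Pr(\cE^c)+\Pr(\cB_{\eps_*}\cap W)
  \le\alpha-(1-\alpha)\{\E\Delta-\eta\kappa\Pr(W)\}.
\]
It remains to show that $\E\Delta\ge\eta\kappa\Pr(W)$.

Let $\mathcal J_l$ consist of all $k$-subsets of $[n]$, except that $J_l$ is
omitted when $l\in\cH_0$. Define
\[
  W'_l=\bigcup_{J\in\mathcal J_l}
  \{L_{lj}\ge\lambda\text{ for }j\in J,\ \ L_{lj}<k\eta\text{ for }j\notin J\}.
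\]
This union is disjoint, because $k\eta<\lambda$. By \eqref{unbiased},
$\Pr(L_{lj}<k\eta)\ge1-e^{-\eta}$. On $W_l$, at least $k+1$ values of feature $l$
are at least $\lambda$, and their indices include some $J\in\mathcal J_l$. Hence
\[
  \Pr(W'_l)\ge\kappa\sum_{J\in\mathcal J_l}\Pr(L_{lj}\ge\lambda\text{ for }j\in J)
  \ge\kappa\Pr(W_l).
\]
For $W'=\bigcup_lW'_l$, independence gives
\[
  \Pr(W')\ge1-\prod_l\{1-\kappa\Pr(W_l)\}\ge\kappa\Pr(W).
\]
To see the last inequality, retain each event $W_l$ independently with probability
$\kappa$. The middle term is the probability that some retained event occurs.

On $W'_l$, we have $Y_l<k\eta$ and $X_l\ge\lambda$. If $l\in\cH_0$, then
$l\in\cA$. Also $x_l\ge\lambda\ge\sigma$, because $J\ne J_l$. Thus
$\Delta\ge\sigma/k\ge\eta$. If $l\notin\cH_0$, then
$Y_l<\lambda/m\le\tau^\circ\le X_l$, so $l$ is counted in
$N^\circ_{\cR^\circ}(\tau^\circ)$ in addition to the members of $\cS$. Then
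$\lambda-\tau^\circ s\ge\tau^\circ\ge\eta$, and Lemma~\ref{lem:small} gives
$\Delta\ge\eta$. Hence $\E\Delta\ge\eta\Pr(W')\ge\eta\kappa\Pr(W)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}

\begin{proof}
Let $Q_1$ and $Q_0$ be the distribution functions of $L_{ij}$ for a signal and a
non-signal. Then $Q_0(\tau)=1-e^{-\tau/k}$. With $z$ defined by
$2\Phi(-z)=Q_0(\tau)$,
\[
  Q_1(\tau)=\Phi(\mu-z)+\Phi(-\mu-z),\qquad
  Q_1'(\tau)=e^{-\mu^2/2}\cosh(\mu z)\,Q_0'(\tau).
\]
Both functions are concave and vanish at zero, so
\begin{equation}\label{concave}
  Q_a(\theta\tau)\ge\theta Q_a(\tau)\qquad\text{for $\theta\in[0,1]$ and $a=0,1$}.
\end{equation}
If $\tau=m^{-\rho+o(1)}$ with $\rho>0$, then $z\sim\sqrt{2\rho\log m}$. Let $\phi$
be the standard normal density. The approximation $\Phi(-x)\sim\phi(x)/x$ gives
$Q_1(\tau)\to1$ if $\rho<r$, and
\begin{equation}\label{tails}
  Q_1(\tau)=m^{-(\sqrt\rho-\sqrt r)^2+o(1)},\qquad
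  \frac{\tau Q_1'(\tau)}{Q_1(\tau)}\sim\frac{z-\mu}{z}\to1-\sqrt{r/\rho}
  \qquad\text{if }\rho>r.
\end{equation}
It also gives $1-Q_1(b)=m^{-r+o(1)}$. The count $M(\tau)$ is binomial with
parameters $m$ and
\[
  g(\tau)=\binom n{u-1}\Big\{m^{\beta-1}Q_1^{u-1}(1-Q_1)^k
  +(1-m^{\beta-1})Q_0^{u-1}(1-Q_0)^k\Big\}(\tau).
\]
The number of signals divided by $m^\beta$ tends to one in $L^2$. In particular,
events of vanishing probability contribute $o(1)$ to the power.

\medskip\noindent\emph{Step 1: the threshold of AdaFilter-SeqSid.}
Fix $\rho\in(r,\rho_*)$. By \eqref{tails},
$m^{-\rho}\,\E M(m^{-\rho})\to\infty$. Chebyshev's inequality and
Lemma~\ref{lem:fixed}(ii) give $\Pr(\hat\tau\le m^{-\rho})\to1$. A signal has
$X_i<m^{-\rho}$ with probability at most $nQ_1(m^{-\rho})\to0$. This proves (i).

\medskip\noindent\emph{Step 2: the probabilities $\Pr\{M(\lambda/K)=K\}$.}
Put $K_1=\lambda m^\rho$. By Step 1,
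\begin{equation}\label{zero}
  \Pr(\delta=0)=\sum_{K_1\le K\le m}
  \Pr\{M(\lambda/K)=K,\ \hat\tau=\lambda/K\}+o(1).
\end{equation}
We first evaluate this sum without the condition on $\hat\tau$. For large $m$, $g$
is increasing on $(0,m^{-\rho}]$, because $Q_0$ and $Q_1$ are uniformly small
there. So $f(K)=mg(\lambda/K)$ is continuous and decreasing in real $K\ge K_1$,
with $f(K_1)>K_1$. It has a unique fixed point $K_*$.

Since $r>1/u$, the second term of $g$ contributes $o(K)$ to $f(K)$ for $K\ge K_1$.
Hence \eqref{tails} gives $K_*=m^{\rho_*+o(1)}$, and also
$\tau g'(\tau)/g(\tau)\to\gamma$ whenever $\tau\sim\lambda/K_*$. Fix $H>0$, and
call the integers $K=K_*+x\sqrt{K_*}$ with $|x|\le H$ the \emph{window}. Uniformly
over the window,
\[
  K-f(K)=\{(1+\gamma)x+o(1)\}\sqrt{K_*}.
\]
The variance of $M(\lambda/K)$ is asymptotic to $K_*$. The local limit theorem for
the binomial distribution therefore gives
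\begin{equation}\label{window}
  \sum_{K\text{ in the window}}\Pr\{M(\lambda/K)=K\}
  \to\int_{-H}^H\phi\{(1+\gamma)x\}\,dx.
\end{equation}

For $K$ outside the window, we use the bound
\[
  \Pr\{\mathrm{Bin}(m,f/m)=K\}\le K^{-1/2}\exp\{-(\sqrt K-\sqrt f)^2\},
  \qquad 1\le K\le m/2.
\]
It follows from Stirling's formula and the fact that the Kullback--Leibler
divergence between Bernoulli laws with means $x$ and $y$ is at least
$(\sqrt x-\sqrt y)^2$. Without the factor $K^{-1/2}$, it holds for all $K$. As $K$
and $f(K)$ lie on opposite sides of $K_*$, we may replace $f(K)$ by $K_*$ in the
exponent. The terms with $K>m/2$ then sum to $o(1)$. The other terms outside the
window are bounded by a Riemann sum in $y=\sqrt K-\sqrt{K_*}$, whose limit is
$2\int_{|y|\ge H/2}e^{-y^2}dy$. This vanishes as $H\to\infty$, while the limit in
\eqref{window} tends to $1/(1+\gamma)$.

\medskip\noindent\emph{Step 3: the limit of $\Pr(\delta>0)$.}
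We show that, uniformly over the window,
\begin{equation}\label{first}
  \Pr\{\hat\tau=\lambda/K\mid M(\lambda/K)=K\}\to1.
\end{equation}
Suppose that $M(\lambda/K)=K$. Lemma~\ref{lem:fixed}(ii) gives
$\hat\tau\le\lambda/K$. If the inequality is strict, put
$j=\lceil\lambda/\hat\tau\rceil-K\ge1$. By Lemma~\ref{lem:fixed}(iii), at least
$K+j$ features have $Y_i\le\hat\tau\le X_i$. At most $K$ of them have
$X_i\ge\lambda/K$. So at least $j$ features have $X_i$ in
$I_j=[\lambda/(K+j),\lambda/K)$.

Let $G$ be the distribution function of $X_i$. Conditioning on the label and on
the set of values below $\tau$, we see from \eqref{concave} that
$G(\theta\tau)\ge\theta^uG(\tau)$. Thus $\Pr(X_i\in I_j)\le uG(\lambda/K)j/K$.
Given which $K$ features are counted by $M(\lambda/K)$, the other features are
independent. Each has $X_i\in I_j$ with probability at most $\nu j/m$, where
\[
  \nu=\frac{umG(\lambda/K)}{K\{1-g(\lambda/K)\}}.
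\]
Since $Q_0(\lambda/K)$ and $Q_1(\lambda/K)$ tend to zero, we have
$G(\lambda/K)=o(g(\lambda/K))$, and hence $\nu\to0$. The conditional probability
of $\hat\tau<\lambda/K$ is therefore at most
$\sum_{j\ge1}(\nu j)^j/j!\le\sum_{j\ge1}(e\nu)^j\to0$. This proves \eqref{first}.
Together with \eqref{zero} and Step 2, it gives
\begin{equation}\label{limit}
  \Pr(\delta>0)\to\frac\gamma{1+\gamma}.
\end{equation}
Almost surely, no $X_i$ equals any $\lambda/K$. By Theorem~\ref{thm:barrier}, a
dominating procedure thus agrees almost surely with AdaFilter-SeqSid on
$\{\delta=0\}$. Part (iii) follows from (i) and \eqref{limit}.

\medskip\noindent\emph{Step 4: a positive $\delta$ is rarely very small.}
Suppose that $0<\delta<\lambda m^{-3}$. Then $K=M(\hat\tau)\ge1$, and $\hat\tau$
lies in the interval $((1-m^{-3})\lambda/K,\lambda/K)$. By
Lemma~\ref{lem:fixed}(iii), $\hat\tau$ equals some $Y_i$, and hence some $L_{ij}$.
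By \eqref{concave}, a given $L_{ij}$ lies in a given interval of this form with
probability at most $m^{-3}$. A union bound over $i$, $j$ and $K$ gives
\[
  \Pr(0<\delta<\lambda m^{-3})\le n/m.
\]

\medskip\noindent\emph{Step 5: the second threshold.}
The assumption on $r$ allows us to choose $\rho'$ with
$\max(1/u,\beta-kr)<\rho'<r$. Let $K'=\lceil m^{\rho'}\rceil$ and
$\tau'=\lambda/K'$, which lies in $\cG$ for large $m$. For a constant $c$ depending
only on $n$ and $b$,
\[
  w_i(\tau')\le c\,(\tau')^{u-1-C_i(\tau')}\ind{X_i\ge b}.
\]
For a non-signal, $\Pr\{C_i(\tau')=a\}=O((\tau')^a)$, so its expected weight is
$O((\tau')^{u-1})$. For a signal, $X_i\ge b$ requires $k$ values to be at least
$b$, so its expected weight is at most $m^{-kr+o(1)}$. Hence
\[
  \E\sum_iw_i(\tau')\le O(m^{1-(u-1)\rho'})+m^{\beta-kr+o(1)}=o(K').
\]
By Markov's inequality, $\Pr(\tilde\tau_\eps\ge\tau')\to1$ for any deterministic
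sequence $\eps$ with $\log(1/\eps)=O(\log m)$. Since $Q_1(\tau')\to1$, the expected
number of signals missed by $\cR_\eps$ is then $o(m^\beta)$.

Take $\eps=(1-\alpha)\lambda m^{-3}/8$. For large $m$, we have
$\RRec\supseteq\cR_\eps$ on $\{\delta\ge\lambda m^{-3}\}$, while $\RRec=\RSeq$ on
$\{\delta=0\}$. Part (ii) follows from (i), Step 4 and \eqref{limit}. Finally,
$\log(1/\eps_*)=O(\log m)$, and $\Pr(\max_iY_i\ge\lambda)\to1$ because each
non-signal has $Y_i\ge\lambda$ with probability at least $e^{-n\lambda/k}$. This
proves (iv).
\end{proof}

\end{document}
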